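# The Worst-Case Strength of Simple Dicut Inequalities for the Single Source Fixed Charge Network Flow Design Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the natural variables, the multicommodity relaxation of the uncapacitated single source fixed charge flow problem is described by dicut inequalities. The simple ones, with at most one cut per commodity, suffice for a class of series-parallel instances studied by Schaffers. We ask how much of the multicommodity bound is lost when only these are kept. With $k$ commodities the worst-case factor is $\Theta(\sqrt k)$, for arbitrary and for equal volumes, and it can be a power of the number of arcs. It is $O(\log k)$ for fixed treewidth, and $\Omega(\log k/\log\log k)$ on some planar graphs of treewidth three. On series-parallel graphs, an exact description can need exponentially many cuts per commodity, counted with multiplicity.

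## 1 Introduction

### 1.1 The network design problem

An instance $G=(V,A,r,M)$ consists of a directed graph, possibly with parallel arcs, a root $r$ and a set $M$ of $k$ commodities. Commodity $m$ has a volume $d^m>0$ and a destination $s^m\ne r$ reachable from $r$. Each arc has a non-negative fixed charge and a non-negative cost per unit of volume. We look for the cheapest way to ship every commodity from $r$.

The natural variables are the volume $x_a$ on arc $a$ and the indicator $y_a$ of its use. We write $d^N=\sum_{m\in N}d^m$ for $N\subseteq M$, and $x(X)=\sum_{a\in X}x_a$ for $X\subseteq A$.

### 1.2 The multicommodity formulation and the dicut inequalities

Let $P$ be the set of points $(x,y)$ for which there are unit $r$–$s^m$ flows $z^m$ with
$$z^m\le y\quad(m\in M),\qquad \sum_{m\in M}d^mz^m\le x .$$
Minimizing the cost over $P$ gives the multicommodity bound.

An *$m$-cut* is the set $\delta^-(S)$ of arcs entering a node set $S$ with $r\notin S$ and $s^m\in S$. For every commodity choose a list of $q_m\le q$ such cuts, with repetitions allowed. Let $\gamma^m_a$ be the number of them containing arc $a$. Choose $c\in\{0,\dots,q\}^A$ and put $f^m_a=(\gamma^m_a-c_a)^+$. The corresponding *dicut inequality of order $q$* is
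$$cx+\sum_{m\in M}d^mf^my\ \ge\ \sum_{m\in M}d^mq_m. \tag{1}$$
Its coefficients have the following property:
$$\text{every $r$–$s^m$ path has length at least $q_m$ for the lengths } c+f^m. \tag{2}$$
Any non-negative $c,f^m$ satisfying (2) make (1) valid for $P$.

The inequalities of order one are called *simple*. They read
$$x(X)+\sum_{m\in N}d^m\,y(Q^m\setminus X)\ \ge\ d^N, \tag{3}$$
where $X\subseteq A$, $N\subseteq M$ and $Q^m$ is an $m$-cut. If $Q$ is an $m$-cut for every $m\in N$, they imply
$$\sum_{a\in Q}\min\{x_a,\,d^Ny_a\}\ \ge\ d^N. \tag{4}$$

In [RW93], which extends [VRW85], the dicut inequalities of all orders are shown to describe $P$. The branch-and-cut code of [OW03] uses the simple ones and variants of them. In [Sch94], the simple ones are proved to describe both $P$ and the dominant of the integer hull for a class of series-parallel instances with two intermediate nodes. The description for all series-parallel instances is left open there. For lot-sizing with backlogging, the convex hull found in [KP09] involves general integer coefficients. To our knowledge, the loss caused by keeping only the simple inequalities has not been quantified.

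### 1.3 The question and the results

Let $P^q$ be the set of non-negative points satisfying the dicut inequalities of order $q$. As in [Sch94] we work with dominants, so no flow conservation equations are imposed on $x$. We have $P\subseteq P^q\subseteq P^1$.

Call a pair $(\alpha,\beta)$ *sufficient at order $q$* if $(\alpha x,\beta y)\in P$ for every $(x,y)\in P^q$. Let $\rho_q$ be the least $\alpha\ge1$ such that $(\alpha,\alpha)$ is sufficient at order $q$, and put $\rho=\rho_1\ge\rho_q$. By separation, $\rho_q$ is the worst ratio between the bounds given by $P$ and by $P^q$, over all non-negative costs. This way of comparing relaxations follows [Goe95].

The instances of [Sch94] have $\rho=1$. We ask how large $\rho$ can be.

**Theorem 1 (General instances)** *Every instance satisfies $\rho\le25\lceil\sqrt k\,\rceil$. For all $k,q\ge1$, some instance with $k$ commodities satisfies $\rho_q\ge\sqrt k/4$.*

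**Theorem 2 (Equal volumes)** *Every instance with unit volumes satisfies $\rho\le\lceil\sqrt k\,\rceil$, and some satisfy $\rho\ge(\frac12-o(1))\sqrt k$. For an absolute constant $\varepsilon>0$, there are arbitrarily large instances with unit volumes and $\rho\ge|A|^\varepsilon$.*

**Theorem 3 (Bounded treewidth)** *If the underlying undirected graph has treewidth at most $t$, then $\rho\le80(3t+4)^2(1+\log_2k)$. For all $h,q\ge1$, some planar acyclic instance of treewidth at most three has $k\le(h+1)^h$ and $\rho_q\ge h/8$.*

Let $F_1=F_2=1,\ F_3=2,\dots$ be the Fibonacci numbers. We call a graph series-parallel if it has no $K_4$ minor.

**Theorem 4 (Series-parallel instances)** *For every $k$, there is an acyclic series-parallel instance with $k$ unit commodities and $4k+2$ arcs such that $P^q\ne P$ for all $q<F_k$.*

The upper bounds compare $P^1$ with $P$, not with the integer hull. The negative results hold for the integer hull as well, since it is contained in $P$.

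## 2 The upper bounds

### 2.1 Arbitrary graphs

Put $b=\lceil\sqrt k\,\rceil$.

**Lemma 1** *If all volumes are one, then $(b,b)$ is sufficient at order one.*

*Proof of lemma 1.* Take $(x,y)\in P^1$ and split $M$ into at most $b$ sets $N$ of size at most $b$. By (4) and the max-flow min-cut theorem, the capacities $\min\{x_a,by_a\}$ support a flow serving all the commodities of $N$. Decompose it into unit flows $z^m$. Then $z^m\le by$, and summing over the sets gives $\sum_mz^m\le bx$. □

Commodities of very different volumes cannot be merged in this way. We argue with potentials instead.

**Lemma 2** *Let $(x,y)\in P^1$ and $N\subseteq M$. Let $\pi:V\to[0,1]$ satisfy $\pi(r)=0$ and $\pi(s^m)=1$ for $m\in N$. If $\xi,\varphi\ge0$ and $\pi(v)-\pi(u)\le\xi_a+\varphi_a$ for every arc $a=(u,v)$, then*
$$\xi x\ge d^N(1-\varphi y).$$

*Proof of lemma 2.* Apply (4) to the cut $\delta^-(\{v:\pi(v)>\theta\})$ and integrate over $\theta\in[0,1)$. Arc $a$ is in the cut for a set of values of measure at most $\xi_a+\varphi_a$. Hence $d^N\le\xi x+d^N\varphi y$. □

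**Lemma 3** *For every instance, $(25b,6b)$ is sufficient at order one.*

*Proof of lemma 3.* Suppose that $(x,y)\in P^1$ and $(25bx,6by)\notin P$. By Farkas' lemma, there are real vectors $c,f^m\ge0$ such that
$$\sum_md^mR_m>25b\,cx+6b\sum_md^mf^my,$$
where $R_m$ is the distance from $r$ to $s^m$ for the lengths $c+f^m$. Discard the commodities with $R_m\le6b\,f^my$. The remaining ones satisfy
$$\sum_md^mR_m>25b\,cx. \tag{5}$$
Let $\pi^m(v)$ be the distance from $r$ to $v$ for $c+f^m$, divided by $R_m$ and truncated at one. Put $\varphi^m=f^m/R_m$, so that $\varphi^my\le1/(6b)$.

For $j\in\mathbb Z$, class $j$ consists of the commodities with $2^j\le R_m<2^{j+1}$. For a non-empty subset $N$ of class $j$, put $\pi^N=\max_{m\in N}\pi^m$ and $\varphi^N=\sum_{m\in N}\varphi^m$. For every arc $a=(u,v)$ we have
$$\pi^N(v)-\pi^N(u)\le2^{-j}c_a+\varphi^N_a,\qquad\varphi^Ny\le\frac{|N|}{6b}. \tag{6}$$

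*Step 1: the classes with more than $b$ commodities.* Split each of them into as few sets of size at most $b$ as possible. This gives at most $2k/b\le2b$ sets in all. By (6) and lemma 2, such a set $N$ in class $j$ satisfies $2^jd^N\le\frac65cx$. These classes therefore contribute at most $\frac{24}5b\,cx$ to the left side of (5).

*Step 2: the other classes.* Let $N_j$ $(j\in J)$ be the other non-empty classes. Write $\pi_j,\varphi_j$ for $\pi^{N_j},\varphi^{N_j}$, and $\pi(v)$ for the vector $(\pi_j(v))_{j\in J}$. For $i\in J$ and $p\in\mathbb R_+^J$, define
$$\Phi_i(p)=\min\Big\{1,\ (2p_i-1)^++\frac1b\sum_{j>i}p_j\Big\}.$$
The potential $\Phi_i(\pi(\cdot))$ is zero at $r$ and one at the destinations of $N_i$.

For an arc $a=(u,v)$ and $\theta\in[0,1]$, put $p_j(\theta)=\pi_j(u)+\theta2^{-j}c_a$. Define
$$\xi_{i,a}=\Phi_i(p(1))-\Phi_i(p(0)),\qquad\psi_i=2\varphi_i+\frac1b\sum_{j>i}\varphi_j.$$
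The function $\Phi_i$ is non-decreasing, so (6) gives
$$\Phi_i(\pi(v))-\Phi_i(\pi(u))\le\xi_{i,a}+\psi_{i,a},\qquad\psi_iy\le\frac{2b+k/b}{6b}\le\frac12.$$
By lemma 2, we have $d^{N_i}\le2\,\xi_ix$.

We claim that $\sum_i2^i\xi_{i,a}\le5b\,c_a$. Call $i$ *active* at $\theta$ if $p_i(\theta)\ge\frac12$ and $\sum_{j>i}p_j(\theta)<b$. The second condition, applied to the smallest active index, shows that at most $2b$ indices are active.

Since $\sum_{j>i}2^{i-j}\le1$, the right derivative of $\theta\mapsto2^i\Phi_i(p(\theta))$ is at most $(2+1/b)c_a$ when $i$ is active, and at most $c_a/b$ otherwise. The sum of these derivatives is at most $(4b+k/b)c_a\le5b\,c_a$. Integrating over $\theta$ proves the claim.

Hence $\sum_i2^id^{N_i}\le10b\,cx$, and these classes contribute at most $20b\,cx$ to the left side of (5). Together with step 1, this contradicts (5). □

### 2.2 Graphs of bounded treewidth

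A *shortcut* is a triple $e=(u_e,v_e,A_e)$ with $u_e\ne v_e$ and $A_e\subseteq A$. A *path of $e$* is a $u_e$–$v_e$ path in $A_e$. A *cut of $e$* is a subset of $A_e$ meeting every path of $e$.

**Lemma 4** *Suppose that a family $E$ of shortcuts has the following properties.*

1. *Every arc belongs to at most $L_1$ of the sets $A_e$.*
2. *For every $m$ there is a set $E^m\subseteq E$ with $|E^m|\le L_2$ such that every simple $r$–$s^m$ path is a concatenation of paths of shortcuts in $E^m$.*

*Then $(2L_1,2L_2)$ is sufficient at order one.*

*Proof of lemma 4.* Take $(x,y)\in P^1$ and put $\beta=2L_2$. Let $T_e$ be the minimum of $x(X)$ over the sets $X\subseteq A_e$ such that some cut $Q$ of $e$ has $y(Q\setminus X)\le1/\beta$. Let $X_e,Q_e$ attain it.

If $T_e>0$, then $x(X)/T_e+\beta\,y(Q\setminus X)\ge1$ for every cut $Q$ of $e$ and every $X\subseteq Q$. So there is a unit $u_e$–$v_e$ flow $h_e$ in $A_e$ with
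$$T_eh_e\le x,\qquad h_e\le\beta y.$$

Form an auxiliary network on $V$, with an arc $(u_e,v_e)$ of capacity $2T_e$ for every $e\in E$. We claim that it carries a flow from $r$ serving all the commodities.

Take $S\subseteq V\setminus\{r\}$ and put $N=\{m:s^m\in S\}$. Let $X$ be the union of the sets $X_e$ over the shortcuts entering $S$. For $m\in N$, the union of the sets $Q_e$ over the shortcuts of $E^m$ entering $S$ meets every $r$–$s^m$ path. It therefore contains an $m$-cut $Q^m$, and $y(Q^m\setminus X)\le L_2/\beta=\frac12$. By (3),
$$\sum_{e\text{ enters }S}2T_e\ \ge\ 2x(X)\ \ge\ d^N.$$
The claim follows by the max-flow min-cut theorem.

Decompose the auxiliary flow into paths. If $W$ is one of the $r$–$s^m$ paths obtained, the componentwise maximum of the vectors $h_e$ $(e\in W)$ has weight at least one on every $m$-cut. So it dominates a unit $r$–$s^m$ flow $z^W$, with $z^W\le\beta y$ and $z^W\le\sum_{e\in W}h_e$.

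Averaging over the paths of each commodity gives unit flows $z^m\le\beta y$ such that
$$\sum_md^mz^m\le\sum_{e:\,T_e>0}2T_eh_e\le2L_1x.\qquad\square$$

**Lemma 5** *Let the treewidth be at most $t$, let $B\ge2$ be an integer and put $D=1+\lfloor\log_Bk\rfloor$. Then*
$$\big(2(3t+4)^2D,\ \ 40B(3t+4)^2D\big)$$
*is sufficient at order one.*

*Proof of lemma 5.* Take a tree decomposition of width at most $t$ on a tree $\mathcal T$ of maximum degree three. Assign each arc to one tree node whose bag contains both its ends. After duplicating bags, we may assume that each commodity $m$ has its own *marked* leaf, with bag $\{s^m\}$ and with no arc assigned to it.

A *region* is a subtree of $\mathcal T$ left by at most three tree edges. Its *boundary* consists of $r$ and the bags at the inner ends of these edges, so it has at most $3t+4$ nodes. A node of $G$ occurring in bags both inside and outside the region belongs to the boundary.

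Consider a region with $\kappa\ge1$ marked leaves. We partition it into at most $20B$ regions, each of which is a single tree node or has fewer than $\kappa/B$ marked leaves.

Root the region. Repeatedly select a deepest node whose remaining subtree has at least $\kappa/B$ marked leaves, and remove that subtree. At most $B$ nodes are selected. Add the inner ends of the leaving edges, and close the set under lowest common ancestors. The resulting set $Z$ has at most $2(B+3)$ nodes.

Deleting $Z$ from the region leaves at most $3|Z|$ components. Each has fewer than $\kappa/B$ marked leaves and is left by at most two tree edges. These components and the nodes of $Z$ form the partition, since $4|Z|\le20B$.

Starting from $\mathcal T$, partition recursively every region that has a marked leaf and more than one node. There are at most $D$ rounds. For each region produced and each ordered pair of distinct boundary nodes, create a shortcut consisting of the arcs assigned to that region. Property 1 of lemma 4 holds with $L_1=(3t+4)^2D$.

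Now fix $m$ and perform only the partitions of the regions containing its marked leaf. This splits $\mathcal T$ into at most $20BD$ regions, one of which is that leaf. Let $E^m$ be the set of their shortcuts.

Cut a simple $r$–$s^m$ path into maximal subpaths whose arcs are assigned to the same region. Each end of a subpath is $r$ or occurs in a bag of another region, so it is a boundary node. Property 2 thus holds with $L_2=20B(3t+4)^2D$. □

### 2.3 Comments

Lemma 3 uses only the inequalities (4). By theorem 1, these are therefore as strong in the worst case, up to a constant factor, as all the dicut inequalities of any fixed order.

Shortcuts between recursive separators are a standard tool for shortest paths, see for instance [CZ00]. The ratio $\rho$ is a kind of flow-cut gap. Such gaps are studied for ordinary capacities and bounded treewidth in [AF26], and for polymatroid capacities on the arcs at a node in [CKRV15]. Here there is a single source, and the gap comes from having both a total and a per-commodity capacity on each arc.

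## 3 The lower bounds

### 3.1 Methodology

We exhibit points of $P^q$ that stay outside $P$ after scaling. We allow infinite coordinates, with $0\cdot\infty=0$, and **every coordinate not specified is infinite**. There are finitely many inequalities of order $q$, so the infinite coordinates can afterwards be replaced by a large number.

**Lemma 6** *Let $U_1,\dots,U_p$ be disjoint arc sets, and let $x$ equal $4$ on their union and be infinite elsewhere. Suppose that each commodity has a unit flow $z^m=\sum_gz^{m,g}$, where the $z^{m,g}$ are $r$–$s^m$ flows, such that:*

1. *$2z^m\le y$;*
2. *$d^mz^{m,g}$ is at most one on $U_g$ and is zero on the other sets $U_{g'}$;*
3. *for each $g$, the non-zero values $w^{m,g}$ of the flows $d^mz^{m,g}$ are distinct powers of $q+1$.*

*Then $(x,y)\in P^q$.*

*Proof of lemma 6.* Consider an inequality (1). We may assume that $c$ vanishes outside the sets $U_g$. Put
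$$\Delta^{m,g}=q_mw^{m,g}-2d^mf^mz^{m,g}.$$
By condition 1, it is enough to prove $\sum_m\Delta^{m,g}\le4c(U_g)$ for each $g$.

This is clear if no term is positive. Otherwise, among the commodities with $\Delta^{m,g}>0$, choose $m$ with $w=w^{m,g}$ largest. Then $q_m\ge1$. By (2) and condition 2,
$$q_mw\le d^m(c+f^m)z^{m,g}\le c(U_g)+\tfrac12q_mw .$$
So $q_mw\le2c(U_g)$. By condition 3, the other positive terms add up to at most $q\sum_{i\ge1}w(q+1)^{-i}=w$. The whole sum is thus at most $2q_mw\le4c(U_g)$. □

A *track* of length $n$ is a directed path
$$v_0^+\to v_1^-\to v_1^+\to v_2^-\to\cdots\to v_{n-1}^+\to v_n^- .$$
Its $n$ arcs $(v_{j-1}^+,v_j^-)$ are called *unit arcs*, and we give them $x_a=4$. An *entry at $j$* is an additional arc from $r$ to $v_j^+$. An *exit at $j$* is an additional arc leaving $v_j^-$. A path entering at $j$ and leaving at $j'$ has $j'>j$ and uses $j'-j$ unit arcs.

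In the next two subsections, $R_i=(q+1)^{i-1}$.

### 3.2 A single track

**Lemma 7** *For all $k,q\ge1$, there is an instance with $k$ commodities for which every pair sufficient at order $q$ satisfies $\alpha\beta\ge k/16$.*

*Proof of lemma 7.* Take one track of length $n=R_k$, with an entry at every $j\in\{0,\dots,n-1\}$ having $y_a=2/n$. Commodity $i$ $(1\le i\le k)$ has volume $n/R_i$. Its destination is a new node, joined to the track by an exit at every positive multiple of $R_i$.

Let $z^i$ send $1/n$ from each entry to the next exit for commodity $i$. At most $R_i$ of these paths use a given unit arc, so $d^iz^i\le1$ there. Lemma 6, with $p=1$, gives $(x,y)\in P^q$.

Suppose that $(\alpha x,\beta y)\in P$. A path of commodity $i$ entering at $j$ uses at least $R_i-(j\bmod R_i)$ unit arcs. For any $\ell\ge0$, the paths with at most $\ell$ unit arcs therefore carry at most $2\beta\ell/R_i$ of its unit flow. The average number of unit arcs on its paths is at least
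$$\int_0^\infty(1-2\beta\ell/R_i)^+\,d\ell=\frac{R_i}{4\beta}.$$
So each commodity places a total volume of at least $n/(4\beta)$ on the unit arcs. Hence $kn/(4\beta)\le4\alpha n$. □

### 3.3 A tree of tracks

**Lemma 8** *For all integers $h,q\ge1$ and $K\ge2$, there is a planar acyclic instance of treewidth at most three, with $k\le K^h$, for which every pair sufficient at order $q$ with $8\beta+1\le K$ satisfies $\alpha\ge h/8$.*

*Proof of lemma 8.* Put $n=R_h$ and $\theta_i=K^{i-h}$. Take a complete $K$-ary tree with levels $1$ (the top) to $h$ (the leaves), with its arcs directed towards the top. A node of level $i$ has $1/\theta_i$ leaves below it. Make it the destination of a commodity of volume $n/(R_i\theta_i)$.

Give each leaf $\tau$ its own track of length $n$. For each $i\le h$, add entries *of class $i$* at $0,R_i,\dots,n-R_i$, and exits of class $i$, with head $\tau$, at $R_i,2R_i,\dots,n$. Each of these arcs has $y_a=2\theta_iR_i/n$.

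The graph is acyclic. It is obtained from a tree, with $r$ joined to its leaves, by replacing each edge $r\tau$ by a path whose nodes are joined to $r$ or to $\tau$. So it is planar. The bags formed by $r$, $\tau$ and two consecutive track nodes, together with those formed by $r$ and a tree edge, give a tree decomposition of width three.

Route a commodity of level $i$ as follows. In each track below its destination, send $\theta_iR_i/n$ from each entry of class $i$ to the next exit of class $i$. This puts volume one on each unit arc, and the track delivers volume $n/R_i$. Each track serves one commodity of each level. Lemma 6, with one set $U_g$ per track, gives $(x,y)\in P^q$.

Suppose that $(\alpha x,\beta y)\in P$ with $8\beta+1\le K$, and consider a commodity of level $i$. The part of its unit flow that uses an entry or an exit of class smaller than $i$ is at most
$$\frac{4\beta}{\theta_i}\sum_{j<i}\theta_j\le\frac{4\beta}{K-1}\le\frac12 .$$
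All its other paths enter and leave at multiples of $R_i$, so they use at least $R_i$ unit arcs. The commodity thus places a total volume of at least $n/(2\theta_i)$ on the unit arcs.

The $K^{i-1}$ commodities of level $i$ together place at least $nK^{h-1}/2$. There are $nK^{h-1}$ unit arcs, so summing over the levels gives $h/2\le4\alpha$. □

### 3.4 Equal volumes

We start from gaps for directed multicut. Consider a digraph with capacities $\kappa$ and pairs of nodes $(p_i,p_i')$. A *multicut* is an arc set that separates every pair, that is, meets every $p_i$–$p_i'$ path. The *fractional value* is the minimum of $\kappa\ell$ over the lengths $\ell\ge0$ that put every pair at distance at least one. The *gap* is the minimum capacity of a multicut divided by the fractional value.

We use two published results.

* [SSZ04] For every $b$ and every $\epsilon>0$, some instance with $b$ pairs has gap at least $b-\epsilon$.
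* [CK09] For infinitely many $n$, some instance with $n$ nodes has gap at least $n^{1/7}/(\log n)^{O(1)}$.

A *$(b,\gamma)$-gadget* is an instance with $b$ pairs and fractional value at most $b/\gamma$, in which every arc set separating $j$ pairs has capacity at least $j$.

**Lemma 9** *For every $b$ and every $\epsilon\in(0,1)$, there is a $(b,(1-\epsilon)b)$-gadget. For infinitely many $n$, there is a $(b,\gamma)$-gadget on $n$ nodes with $n^{1/9}\le\gamma\le b\le n^2$.*

*Proof of lemma 9.* Scale the capacities so that the fractional value is one. By the max-flow min-cut theorem, any single pair can be separated at a cost not exceeding the fractional value.

In the instance of [SSZ04], a set $X$ separating $j\ge1$ pairs extends to a multicut at extra cost at most $b-j$. So $\kappa(X)\ge j-\epsilon\ge(1-\epsilon)j$. Dividing $\kappa$ by $1-\epsilon$ gives the first gadget.

In the instance of [CK09], let $\Gamma$ be the gap and put $\gamma=\Gamma/(1+\frac12+\dots+\frac1{n^2})$. We claim that some non-empty set of pairs, of size $b$ say, is such that separating any $j$ of them costs at least $j\gamma/b$. Otherwise we could repeatedly separate some $j\ge1$ of the $b$ remaining pairs at cost less than
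$$j\gamma/b\le\gamma\Big(\frac1b+\dots+\frac1{b-j+1}\Big),$$
and obtain a multicut of capacity less than $\Gamma$.

Keep these $b$ pairs and multiply $\kappa$ by $b/\gamma$. This gives a gadget. Separating a single pair shows that $\gamma\le b$, and $\gamma\ge n^{1/9}$ for large $n$. □

A *$(b,\eta)$-design* consists of a set $\Sigma$ of sources, a set $M$ of commodities and a family of *blocks*. Each block is a sequence of $b$ couples $(\sigma,m)\in\Sigma\times M$. Say that $\sigma$ is *near* $m$ if they occur at different positions of some block. We require that:

* no couple occurs twice in the design;
* every commodity occurs in the same number $\mu\ge1$ of couples;
* at most $\eta\mu$ sources are near any given commodity.

**Lemma 10** *A $(b,\gamma)$-gadget and a $(b,\eta)$-design yield an instance with commodity set $M$, unit volumes and*
$$\rho\ge\frac1{\eta+1/\gamma}.$$

*Proof of lemma 10.* Take $r$, the sources, a destination $s^m$ for each $m$, and a copy of the gadget for each block. Add an arc $(r,\sigma)$ with $y_a=1/\mu$ for each source. If $(\sigma,m)$ is the $i$-th couple of a block, add the arcs $(\sigma,p_i)$ and $(p_i',s^m)$ for the corresponding copy. On the arcs of the copies, put $x=\kappa/\mu$.

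Consider an inequality (3). We may assume that $X$ lies within the copies. Let $j_m$ be the number of couples of $m$ whose pair is separated by $X$ in its copy. The gadget property gives $x(X)\ge\sum_mj_m/\mu$.

The other $\mu-j_m$ couples of $m$ give $r$–$s^m$ paths that avoid $X$ and have distinct first arcs. The set $Q^m\setminus X$ meets each of them, so $y(Q^m\setminus X)\ge1-j_m/\mu$. Hence (3) holds, and $(x,y)\in P^1$.

Therefore $(\rho x,\rho y)\in P$. Give each copy the lengths $\ell$ attaining the fractional value, and give the other arcs length zero. At most $\rho\eta$ of the unit flow of $m$ passes through sources near $m$. Its other paths cross a copy from $p_i$ to $p_i'$ for the same $i$, so they have length at least one. There are $k\mu/b$ copies, and thus
$$k(1-\rho\eta)\le\rho\cdot\frac{k\mu}b\cdot\frac b{\gamma\mu}=\frac{\rho k}\gamma.\qquad\square$$

**Lemma 11** *For $2\le b\le k$, there is a $\big(b,\frac{b-1}{k-b+1}\big)$-design with $k$ commodities. For every $b\ge2$, there is a $(b,1/b)$-design of size $b^{O(1)}$.*

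*Proof of lemma 11.* For the first design, the sources are the subsets of $M$ of size $b-1$. Each subset $W$ of size $b$ gives a block with the couples $(W\setminus\{m\},m)$, $m\in W$. Then $\mu=\binom{k-1}{b-1}$. A source near $m$ contains $m$, so there are at most $\binom{k-1}{b-2}$ of them.

For the second design, put $\nu=\lceil6\log_2b\rceil$. By the Gilbert–Varshamov bound, there are $b$ words in $\{0,1\}^\nu$ at pairwise Hamming distance at least $\nu/4$. Let $\Sigma$ and $M$ be two copies of $\mathbb Z_{401}^\nu$.

Take a block for every $w^0,w^1\in\mathbb Z_{401}^\nu$ such that $w^1_l-w^0_l\in\{1,\dots,200\}$ for all $l$. In this block, the word $\omega$ gives the couple
$$m_l=w_l^{\omega_l},\qquad\sigma_l=w_l^{1-\omega_l}\qquad(1\le l\le\nu).$$
The differences $\sigma_l-m_l$ determine $\omega$, and then the couple determines the block. So no couple occurs twice, and $\mu=b\cdot200^\nu$.

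A source near $m$ agrees with $m$ in at least $\nu/4$ coordinates. There are at most $(2\cdot401^{3/4})^\nu\le200^\nu$ such sources. □

The first design is the set system used in [ZK02] for the directed Steiner tree problem. The idea of reducing it to polynomial size by indexing the terminals by larger objects is from [LL22]. Those papers bound an integrality gap, whereas lemma 10 compares two linear relaxations.

### 3.5 Series-parallel instances

*Proof of theorem 4.* Put $w_{-2}=w_{-1}=r$ and take new nodes $w_0,\dots,w_k$. For $0\le j\le k$, *stage $j$* consists of two parallel arcs $a_j,a_j'$ from $w_{j-2}$ to $w_j$. For $1\le m\le k$, a new node $s^m$ receives an arc from $w_{m-1}$ and an arc from $w_m$. Adding the edges $w_{j-1}w_j$ to the underlying simple graph gives a 2-tree, so there is no $K_4$ minor.

Commodity $m$ has a *first route*, through the stages $m,m-2,\dots$, and a *second route*, through the stages $m-1,m-3,\dots$. Put $y_{a_j'}=\lambda_j=2^{-j-2}$.

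Let $z^m$ send $\frac32\lambda_m$ along the first route and the rest along the second. In each stage it fills $a_j'$ up to $\lambda_j$ and sends the excess on $a_j$. The excess is positive in stage $m$ and in every stage of the second route. In the other stages of the first route, $a_j'$ is not saturated. Let $x_{a_j}>0$ be the total flow on $a_j$. Then $(x,y)\in P$.

Consider a dicut inequality tight at $(x,y)$. Equality holds throughout
$$cx+\sum_mf^my\ \ge\ \sum_m(c+f^m)z^m\ \ge\ \sum_mq_m .$$
So $c$ vanishes outside the arcs $a_j$, and $f^m$ vanishes wherever $z^m<y$. Moreover, every $r$–$s^m$ path in the support of $z^m$ has length exactly $q_m$.

Write $c_j$ for $c_{a_j}$. On each route, take the path that uses $a_j$ where the excess is positive and $a_j'$ elsewhere. Comparing the two paths gives
$$q_m=c_m=c_{m-1}+c_{m-3}+\cdots\qquad(1\le m\le k).$$
It follows that $c_m=F_mc_0$. If $c\ne0$, then $c_0\ge1$ and $q_k\ge F_k$.

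Hence, for $q<F_k$, every inequality of order $q$ that involves $x$ is strict at $(x,y)$. So $((1-\epsilon)x,y)\in P^q$ for some small $\epsilon>0$.

Now take $c_0=1$ and $c_m=q_m=F_m$. Put $f^m_{a_j'}=c_j$ in the stages where $m$ has positive excess, and let all other coefficients be zero. Then (2) holds, and (1) is tight at $(x,y)$ with $cx>0$. So $((1-\epsilon)x,y)\notin P$. □

### 3.6 Proof of the bounds on $\rho$

*Proof of theorem 1.* Apply lemma 3, and lemma 7 with $\alpha=\beta=\rho_q$. □

*Proof of theorem 2.* The upper bound is lemma 1. For the first lower bound, apply lemma 10 to the first gadget of lemma 9 and the first design of lemma 11, with $b=\lceil\sqrt k\,\rceil$ and $\epsilon=1/k$. Both $\eta$ and $1/\gamma$ are then $(1+o(1))/\sqrt k$.

For the second lower bound, use the second gadget, with parallel arcs merged, and the second design. The instance has $n^{O(1)}$ arcs, and $\rho\ge\gamma/2\ge n^{1/9}/2$. □

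*Proof of theorem 3.* The upper bound is lemma 5 with $B=2$. For the lower bound, take the instance of lemma 8 with $K=h+1$. If $\rho_q<h/8$, the pair $(\rho_q,\rho_q)$ contradicts that lemma. □

## 4 Conclusions

The simple dicut inequalities, exact on the instances of [Sch94], lose a factor $\Theta(\sqrt k)$ against the multicommodity bound in the worst case. No fixed number of cuts per commodity improves this order.

For fixed treewidth $t\ge3$, our bounds on $\rho$ differ by a factor of order $\log\log k$, which we have not closed. They do match once $y$ is scaled by a slightly larger factor. Let $k\ge2$ and $\beta\ge C_t\log^2k$, with $C_t$ a large enough constant. Apply lemma 5 with $B=\lfloor\sqrt\beta\rfloor$ and lemma 8 with $K=\lceil8\beta\rceil+1$, and note that a single arc forces $\alpha\ge1$. The least $\alpha$ such that $(\alpha,\beta)$ is sufficient at order one, for all instances of treewidth at most $t$ with at most $k$ commodities, is then $\Theta(1+\log k/\log\beta)$.

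For series-parallel instances, theorem 4 shows that the description asked for in [Sch94] needs dicut inequalities of exponential order. Theorem 3 shows that order one comes within a factor $O(\log k)$ of the multicommodity bound. We do not know whether this factor can be replaced by a constant.
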